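\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Distance from a Union of Learning Tasks to its Parts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achille, Paolini, Mbeng and Soatto defined a distance between learning tasks through Kolmogorov complexity, and showed that the distance from a union of two sampled tasks to either part is bounded. We prove this theorem by completing a square and applying Markov's inequality. The proof needs no maximum likelihood estimator, Taylor expansion, central limit theorem or law of large numbers. It holds for every positive weight on complexity, and it bounds the failure probability at each sample size. The original argument tacitly assumes finite spaces and an identifiable labeling rule. We show what remains true without these assumptions, and give counterexamples to what does not.
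\end{abstract}

\section{Introduction}

A learner who has mastered two tasks should have nothing more to learn when asked to perform only the first. This is a basic test for any notion of distance between tasks, and the distance $d_\beta$ of Achille, Paolini, Mbeng and Soatto \cite{apms} does not pass it automatically: The best model for two datasets together need not contain the best model for either one. The theorem in \cite[Section 4]{apms}, which we call the \emph{composition theorem}, states that for large samples from computable labeling rules,
\[
d_\beta(\D_1\sqcup\D_2\to\D_1)=O(1)\qquad\text{with high probability.}
\]
It is the main theorem of that paper about the distance, and it motivates the version used there for neural networks. How much statistics does it require? Our contributions are the following.

\begin{enumerate}
\item We prove the composition theorem (Theorem~\ref{thm:main}) from \emph{one inequality} that compares every model with the true one (Lemma~\ref{lem:square}). The proof covers all $\beta>0$, labels of probability zero, and datasets of arbitrarily unequal sizes.

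\item We examine two \emph{hypotheses} that the proof in \cite{apms} uses and its statement omits. Finiteness of the spaces can be dropped if and only if $\beta\geq1$. Identifiability can be dropped if the constant may depend on the sampling distributions, and in general not otherwise (Section~\ref{sec:hypotheses}).

\item For completeness, we derive the one other theorem proved in \cite{apms}, on Fisher Information, without matrix calculus (Section~\ref{sec:fisher}). The method for this part is classical.
\end{enumerate}

\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:statistics} identifies the optimal models of a sampled task, and Section~\ref{sec:distance} draws the consequence for the distance. Section~\ref{sec:fisher} is independent of the others. Proofs are in the appendix. The whole proof of the composition theorem is Appendix~\ref{app:main}, which uses nothing from the later appendices.

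\subsubsection*{Related work}

The proof in \cite{apms} has two stages. First, a second-order expansion at the maximum likelihood estimator, together with asymptotic normality of that estimator and a bound on the Hessian, limits how much any model can gain over the truth. This leaves finitely many competitors. Second, the central limit theorem eliminates each of them. The first stage could be shortened with the familiar bound of relative entropy by $\chi^2$ (used for instance in \cite{leonardi}), but the estimator and the second stage would remain. Lemma~\ref{lem:square} replaces both stages, because it keeps a negative term that measures how wrong the competitor is. Its ingredients are standard: Square roots of likelihood ratios are the basis of Hellinger consistency proofs \cite{vdg}, and absorbing a linear fluctuation into a negative square is the idea behind offset complexities \cite{lrs}.

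For $\beta\geq1$, recovery of the true distribution from a countable list is due to Barron and Cover \cite{bc}; see \cite{hutter} for dependent data. Our extension to infinite spaces is a version of their argument, and we claim no novelty for it. That argument needs $\sum_q e^{-\beta K(q)}<\infty$, which fails for $\beta<1$, so it does not give the composition theorem at all levels. The threshold $\beta=1$ also appears in sequential prediction \cite{lmty}. Our counterexample below this threshold memorizes labels by searching for a seed that fits them, an idea we take from Manoj and Srebro \cite{ms}.

\section{Preliminaries and nomenclature}
\label{sec:prelim}

A \emph{model} is a computable conditional distribution $q(y|x)$ of a discrete label $y\in\Y$ given an input $x\in\X$. Its loss on a dataset $\D=\{(x_j,y_j)\}_j$, counted with multiplicity, is $L_\D(q)=-\sum_j\log q(y_j|x_j)$. The union $\D_1\sqcup\D_2$ consists of the samples of both datasets, with each input $x$ of $\D_i$ replaced by $\langle i,x\rangle$. A model $r$ for the union is thus a pair of models $r_i(y|x)=r(y|\langle i,x\rangle)$.

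We write $K(q)$ for the length of a shortest prefix-free program for $q$, and $K(q|r)$ for this length when a fixed shortest program for $r$ is given. Losses and lengths are in nats. We use Kraft's inequality,
\[
\textstyle\sum_q e^{-K(q)}\leq1,\qquad \sum_q e^{-K(q|r)}\leq 1,
\]
which implies that only finitely many models have complexity below any given bound. We also use that, for a constant $c$ depending only on the universal machine,
\begin{equation}
\label{eq:K}
K(q|r)\leq K(q)+c,\qquad K(r_1|r)\leq c.
\end{equation}
For the first bound, ignore $r$. For the second, run $r$ with the index set to $1$.

\begin{definition}[\cite{apms}]
Let $\beta>0$. The minimizers of $L_\D(q)+\beta K(q)$ are the \emph{$\beta$-sufficient statistics} of $\D$, and those of least complexity among them are \emph{$\beta$-minimal}. The distance from $\D$ to $\D'$ is
\[
d_\beta(\D\to\D')=\max_r\min_q K(q|r),
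\]
where $r$ and $q$ range over the $\beta$-minimal sufficient statistics of $\D$ and $\D'$, respectively.
\end{definition}

\noindent Minimizers exist whenever some model has finite loss, since losses are non-negative and only finitely many models can then compete with it.

Throughout, $\D_1$ and $\D_2$ are independent, and $\D_i$ consists of $N_i\geq1$ i.i.d.\ samples from a fixed distribution $p_i(x,y)$ with computable conditional $p_i(y|x)$. As a model, $p_i$ means this conditional. \emph{With high probability} means with probability tending to $1$ as $\min(N_1,N_2)\to\infty$. We call $p_1$ \emph{identifiable} if no other model agrees with it on almost every input. This holds, for example, if every input has positive probability.

\section{Sufficient Statistics of a Sampled Task}
\label{sec:statistics}

Let $\D$ be either $\D_1$, with true model $p=p_1$, or $\D_1\sqcup\D_2$, with true model $p=(p_1,p_2)$. Denote its samples by $z_j=(x_j,y_j)$. We measure the error of a model $q$ by
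\[
h(q)=\sum_j\E\big[u(z_j)^2\big],\qquad\text{where}\quad u(x,y)=\sqrt{\frac{q(y|x)}{p(y|x)}}-1\quad\text{for }p(y|x)>0.
\]
Since $q(\cdot|x)$ has total mass one, $\E[(1+u(z_j))^2]\leq1$. Expanding the square gives
\begin{equation}
\label{eq:drift}
2\,\E[u(z_j)]\leq-\E\big[u(z_j)^2\big].
\end{equation}

Call $q$ \emph{faithful} if $h(q)=0$, that is, if $q(\cdot|x)=p(\cdot|x)$ for almost every input. Almost surely, all faithful models have the same loss as $p$. Samples from the same task contribute equally to $h(q)$, so
\begin{equation}
\label{eq:growth}
h(q)\to\infty\quad\text{as }\min(N_1,N_2)\to\infty,\qquad\text{for each unfaithful }q.
\end{equation}

The next lemma says that a model pays half of its error in loss, up to a fluctuation that is the same for all models and has bounded mean.

\begin{lemma}
\label{lem:square}
Let $\X\times\Y$ be finite. Let $n_z$ be the number of occurrences of the pair $z$ in $\D$, let $m_z=\E[n_z]$, and set $\chi^2=\sum_z(n_z-m_z)^2/m_z$, summing over the $M\leq2|\X||\Y|$ pairs with $m_z>0$. Then $\E[\chi^2]\leq M$ and, almost surely, every model $q$ satisfies
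\[
L_\D(p)-L_\D(q)\leq2\chi^2-\tfrac12h(q).
\]
\end{lemma}

\noindent A model that competes with $p$ must therefore have both small complexity and small error. For large samples, no unfaithful model has both.

\begin{proposition}
\label{prop:faithful}
With high probability, every $\beta$-sufficient statistic of $\D$ is faithful, in each of the following cases.
\begin{enumerate}
\item $\X\times\Y$ is finite and $\beta>0$. At all sample sizes, the probability of failure is at most
\[
\frac{\beta K(p)+2M}{G},\qquad\text{where}\quad G=\inf_{q\ \mathrm{unfaithful}}\big\{\beta K(q)+\tfrac12h(q)\big\}.
\]
\item $\X\times\Y$ is arbitrary and $\beta\geq1$.
\end{enumerate}
\end{proposition}

\section{Distance from a Union of Tasks}
\label{sec:distance}

A faithful model of the union restricts to a faithful model of each part. This gives the main result.

\begin{theorem}[Composition theorem]
\label{thm:main}
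Let $\beta>0$, and suppose that $\X\times\Y$ is finite or that $\beta\geq1$. Then, with high probability,
\[
d_\beta(\D_1\sqcup\D_2\to\D_1)\leq
\begin{cases}
c&\text{if $p_1$ is identifiable},\\
c+K(p_1)&\text{in general}.
\end{cases}
\]
In particular, $d_\beta(\D_1\sqcup\D_2\to\D_1)=O(1)$.
\end{theorem}

\noindent Neither bound depends on the sample sizes, on $\beta$, on $p_2$, or on the confidence level.\footnote{The degenerate level $\beta=0$ is immediate on a finite space with fully supported inputs. Once every input has appeared, the only sufficient statistic is the table of empirical conditional frequencies, and the table of the union restricts to that of $\D_1$.}

\subsection{Role of the Hypotheses}
\label{sec:hypotheses}

The proof in \cite{apms} assumes that $\X\times\Y$ is finite when it treats a model as a vector with $|\X\times\Y|$ entries. It assumes identifiability when it takes every other model to be at positive divergence from the truth. The finite, identifiable case of Theorem~\ref{thm:main} thus contains what is proved there, with an absolute constant, and it needs only part 1 of Proposition~\ref{prop:faithful}.

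The statement in \cite{apms} mentions neither assumption. Read with no restriction on the spaces or on $\beta$, it is false, so the first hypothesis of Theorem~\ref{thm:main} cannot be removed.

\begin{example}[Random labels on infinitely many inputs]
\label{ex:infinite}
Let $0<\beta<1$, let $\X$ be the set of finite binary strings, and let the labels be fair coin flips. There are an input distribution, shared by both tasks, and a sequence of sizes with $\min(N_1,N_2)\to\infty$, along which $d_\beta(\D_1\sqcup\D_2\to\D_1)\to\infty$ in probability.
\end{example}

\noindent The distinction between the two bounds is also needed.

\begin{example}[Inputs that are never observed]
\label{ex:support}
Let $\beta\geq1$, $\X=\{1,2,\dots\}$ and $\Y=\{0,1\}$. For every $C$ there are $p_1,p_2$ with computable conditionals such that $d_\beta(\D_1\sqcup\D_2\to\D_1)\geq C$ with high probability.
\end{example}

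\section{Information in the Weights}
\label{sec:fisher}

For a model with weights $w\in\mathbb R^k$, trained on $N$ samples, \cite{apms} replaces the penalized loss by $\E_{w\sim Q}[L(w)]+\beta\,\KL{Q}{P}$, where $P$ and $Q$ are distributions on the weights. The proof there replaces $L$ by its quadratic approximation at a minimum $w^*$, and identifies the Hessian with $N$ times the Fisher Information Matrix $F$. We state these two steps as hypotheses.

\begin{theorem}[Fisher Information]
\label{thm:fisher}
Let $L(w)=L(w^*)+\frac12(w-w^*)^\top H(w-w^*)$, with $H=NF$ positive definite, and let $P=\mathcal N(0,\lambda^2I)$. Among all distributions $Q$ with mean $w^*$, Gaussian or not, the unique minimizer of $\E_Q[L]+\beta\,\KL{Q}{P}$ is $Q^*=\mathcal N(w^*,\Sigma^*)$, where $\Sigma^*=(H/\beta+I/\lambda^2)^{-1}$. As $\lambda\to\infty$, we have $\Sigma^*\to\frac\beta NF^{-1}$ and
\[
\KL{Q^*}{P}=\tfrac12\log|F|+\tfrac k2\log\lambda^2+\tfrac k2\big(\log\tfrac N\beta-1\big)+o(1).
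\]
\end{theorem}

\section{Discussion and Open Problems}

On a finite space, the composition theorem uses very little about the data or the penalty. About the data, it uses that the variance of a count is at most its mean. About the penalty, apart from \eqref{eq:K}, it uses that finitely many models lie below each level. On an infinite space, Kraft's inequality takes the place of finiteness, and it can do so only for $\beta\geq1$.

The input distribution of Example~\ref{ex:infinite} has a very heavy tail. We do not know which infinitely supported input distributions satisfy the theorem for $\beta<1$.

\appendix

\section{Proofs}

\subsection{The Composition Theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Each $n_z$ is binomial, so its variance is at most $m_z$, and $\E[\chi^2]\leq M$. Write $u_z=u(z)$. Then $h(q)=\sum_zm_zu_z^2$, and summing \eqref{eq:drift} over the samples gives $2\sum_zm_zu_z\leq-h(q)$. Therefore
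\begin{align*}
L_\D(p)-L_\D(q)=2\sum_zn_z\log(1+u_z)&\leq2\sum_zn_zu_z\\
&\leq2\sum_z(n_z-m_z)u_z-h(q)\;\leq\;2\chi^2-\tfrac12h(q).
\end{align*}
The last step is $2au\leq2a^2/m+mu^2/2$, applied to each term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:faithful}]
A $\beta$-sufficient statistic $q$ satisfies $\beta K(q)-\beta K(p)\leq L_\D(p)-L_\D(q)$.

(1) If such a $q$ is unfaithful, Lemma~\ref{lem:square} gives
\[
G\leq\beta K(q)+\tfrac12h(q)\leq\beta K(p)+2\chi^2.
\]
By Markov's inequality, this has probability at most $(\beta K(p)+2M)/G$. Finally $G\to\infty$: For any $t$, only finitely many unfaithful models have $\beta K(q)\leq t$, and by \eqref{eq:growth} all of them eventually have $h(q)\geq2t$.

(2) Fix an unfaithful $q$, and let $R=e^{L_\D(p)-L_\D(q)}=\prod_j(1+u(z_j))^2$. By independence and \eqref{eq:drift}, we have $\E[R]\leq1$ and $\E[\sqrt R]=\prod_j(1+\E[u(z_j)])\leq e^{-h(q)/2}$. If $q$ is $\beta$-sufficient, then $R\geq1/a_q$, where $a_q=e^{\beta K(p)-\beta K(q)}$. Applying Markov's inequality to $R$ and to $\sqrt R$, the probability of failure is at most
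\[
\sum_{q\ \mathrm{unfaithful}}\min\big\{a_q,\ \sqrt{a_q}\,e^{-h(q)/2}\big\}.
\]
Each term tends to $0$ by \eqref{eq:growth}, and $\sum_qa_q<\infty$ by Kraft's inequality, since $\beta\geq1$. By dominated convergence, the sum tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:faithful}, with high probability all $\beta$-sufficient statistics $q$ of $\D_1$ and $r$ of $\D_1\sqcup\D_2$ are faithful. If $p_1$ is identifiable, then $q=p_1=r_1$, so $K(q|r)\leq c$ by \eqref{eq:K}. In general, $q$ has the same loss as $p_1$, so its optimality gives $K(q)\leq K(p_1)$. Then $K(q|r)\leq K(p_1)+c$ by \eqref{eq:K}.
\end{proof}

\subsection{Fisher Information}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
This is the Gibbs variational argument (see \cite{catoni}) with the mean held fixed. We have
\[
\E_Q[L]+\beta\,\KL{Q}{P}=\beta\,\KL{Q}{Q^*}+\E_Q\big[L+\beta\log(Q^*/P)\big].
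\]
By the choice of $\Sigma^*$, the quadratic terms in the last bracket cancel. The bracket is then affine in $w$, and its expectation is the same for all $Q$ with mean $w^*$. So $Q^*$ is the unique minimizer. The limits follow from the definition of $\Sigma^*$ and the formula
\[
\KL{Q^*}{P}=\tfrac12\big[k\log\lambda^2-\log|\Sigma^*|-k+(\|w^*\|^2+\tr\Sigma^*)/\lambda^2\big].\qedhere
\]
\end{proof}

\subsection{The Counterexamples}

\begin{proof}[Proof of Example~\ref{ex:infinite}]
In this proof we measure both losses and lengths in bits, which changes no minimizer. Implied constants may depend on $\beta$.

\emph{Construction.} Let $k_0=1$, and let layer $0$ consist of the empty string. For $\ell\geq1$, choose an integer $k_\ell$ with $\log k_\ell\geq\ell\,(k_{\ell-1}+S_\ell)$, where $S_\ell$ is the number of strings in the earlier layers. Layer $\ell$ consists of all strings of length $2^{3\cdot2^{k_\ell}}$, and carries total mass $4^{-k_{\ell-1}}$, spread uniformly. Layer $0$ receives the remaining mass.

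Let $\ell\to\infty$, and write $k=k_\ell$, $N=2^k$, $\pi=4^{-k_{\ell-1}}$ and $T=N/\pi$. Draw $N_1$ uniformly from the integers in $(T/4,T/2]$, and set $N_2=T-N_1$. We show that the distance is at least $k/2-O(\log k)$ with probability $1-o(1)$. By averaging, the same then holds for some fixed $N_1$. Each of the finitely many events asserted below has probability $1-o(1)$.

Call a sample \emph{fresh} if its input is in layer $\ell$. Let $n$ and $m$ be the numbers of fresh samples in $\D_1$ and in the union, and let $L_1$ and $L_{12}$ be the losses on these samples. By Chebyshev's inequality, $|m-N|\leq k\sqrt N$. No sample lies in a later layer, since the expected number of those is at most $2T4^{-k}=o(1)$. Set
\[
B=\{q:|K(q)-n|\leq k^2\},\qquad \omega(q)=2^{-K(q)}+\sum_r2^{-K(r)-K(q|r)}.
\]
By Kraft's inequality, $\omega$ has total mass at most $2$. In an infinite stream of samples, the number of fresh ones stays at each value for $1/\pi$ steps on average, so $n$ takes each value with probability at most $(1/\pi)/(T/4)=4/N$. Hence $\E[\omega(B)]=O(k^2/N)$, and $\omega(B)\leq k^4/N$ by Markov's inequality. From now on, condition on $N_1$ and on the layer of every sample. This fixes $n$, $m$ and $B$, and the samples remain independent with fair labels.

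\emph{Upper bounds.} The proof of Lemma~\ref{lem:square} applies to the non-fresh samples of $\D_1$ and of the union, with $M\leq4S_\ell=o(\log k)$. So on these samples no model beats the fair coin by more than $\log k$. Consider the model that outputs the $j$-th bit of an input in layer $\ell$, and a fair coin elsewhere. It fits $s$ given fresh samples with probability $2^{-s}$, independently over $j$. For $s\leq2N$, some $j\leq k2^s$ therefore fits them, except with probability at most $e^{-k}$. Given $k$, we can describe $n$ in $k+O(1)$ bits and $m$ in $k/2+O(\log k)$ bits. Comparing with these models, all $\beta$-sufficient statistics $q$ of $\D_1$ and $r$ of the union satisfy
\begin{align}
L_1(q)+\beta K(q)&\leq\beta(n+k)+O(\log k),\label{eq:upq}\\
L_{12}(r)+\beta K(r)&\leq\beta(m+k/2)+O(\log k).\label{eq:upr}
\end{align}

\emph{Lower bounds.} We use the standard no-hypercompression bound (see \cite{grunwald}). If $L$ is the loss on $s$ fresh samples, then $\E[2^{s-L(g)}]=1$ for every model $g$. Given a family of models with weights $v_g$ of sum at most $V$, Markov's inequality for $\sum_gv_g2^{s-L(g)}$ shows that, with probability at least $1-1/k$,
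\[
L(g)-\log v_g\geq s-\log(kV)\qquad\text{for all $g$ in the family.}
\]
We apply this three times.
\begin{enumerate}
\item Take all models, with weights $2^{-K(q)}$. Then $L_1(q)+K(q)\geq n-\log k$. Since $\beta<1$, comparison with \eqref{eq:upq} gives $L_1(q)=O(k)$ and $K(q)=n+O(k)$. So $q\in B$ for large $k$.
\item Take the models in $B$, with the same weights. Then $L_1(q)+K(q)\geq n+k-5\log k$, and \eqref{eq:upq} now gives $L_1(q)=O(\log k)$.
\item Take the models $(q,r_2)$ for the union, indexed by the pairs $(q,r)$ with $q\in B$, with weights $2^{-K(r)-K(q|r)}$. The loss of $(q,r_2)$ is at most $L_1(q)+L_{12}(r)$, so
\[
L_1(q)+L_{12}(r)+K(r)+K(q|r)\geq m+k-5\log k.
\]
\end{enumerate}
Dividing \eqref{eq:upr} by $\beta<1$ gives $L_{12}(r)+K(r)\leq m+k/2+O(\log k)$. Hence $K(q|r)\geq k/2-O(\log k)$ for all $\beta$-sufficient $q$ and $r$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:support}]
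For a non-empty bit string $s$, let $\kappa(s)$ be the least complexity of a model with $q(s_x|x)=1$ for all $x\leq|s|$. Only finitely many models have complexity at most $\kappa(s)$, and each can be excluded by appending one suitable bit to $s$. So, for any $T$, there are strings $s^1,\dots,s^T$, each extending the previous one, with $\kappa(s^1)<\dots<\kappa(s^T)$.

Label both tasks by the deterministic rule $p$ given by $s^T$ followed by zeros. Let the inputs of the second task have full support. For a given $t\leq T$, let those of the first be uniform on $\{1,\dots,|s^t|\}$. By Proposition~\ref{prop:faithful}, with high probability the $\beta$-minimal sufficient statistics are exactly the faithful models of least complexity. For $\D_1$, these form a set $A_t$ of models of complexity $\kappa(s^t)$, so the sets $A_t$ are disjoint.

The sets $R_t$ of faithful models for the union decrease with $t$. Each contains $(p,p)$, and each of their members has $r_2=p$. The least complexity in $R_t$ is therefore $K(p)+O(1)$, and takes at most $c'$ values, for an absolute constant $c'$. Choose at least $T/c'$ indices that share one value. A simplest model $r$ in $R_t$ for the last of these indices is then a simplest one for all of them. By Kraft's inequality and disjointness, one of these indices has $\min_{q\in A_t}K(q|r)\geq\log(T/c')$. For that $t$, the distance is at least $\log(T/c')$ with high probability. Take $T\geq c'e^C$.
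\end{proof}

\end{document}
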